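# An Exact Medoid Algorithm with Linear Expected Run Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm, `zoomed`, which finds the exact medoid of $N$ points in $\mathbb{R}^d$. On independent draws from an arbitrary distribution, it computes the energy of only $2^{O(d)}$ elements in expectation, however large $N$ is. Its expected run time is $2^{O(d)}N$, which is optimal in fixed dimension, provided that the ratio of the largest to the smallest non-zero distance rarely exceeds $2^{\mathrm{poly}(N)}$. Without this proviso the run time grows by at most a factor $\log N$. The earlier guarantee of Newling and Fleuret is $O(N^{1/2})$ computed elements and $O(N^{3/2})$ time, under density and strong convexity assumptions. We replace those assumptions by an isolation theorem: in a random half of any point set, the expected number of points nearly tied with the medoid is bounded in terms of $d$ alone.

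## 1 Introduction

The *energy* of an element of a dataset is its average distance to the elements of the dataset, and a *medoid* is an element of least energy. We work with $\mathcal S=\{x(1),\dots,x(N)\}$ in Euclidean space $\mathbb R^d$, and drop the normalising factor by writing

$$F(a)=\sum_{i=1}^N\|a-x(i)\|.$$

Elements may coincide and energies may tie. Subsets of $\mathcal S$ are counted with multiplicity, and a *location* is a point occupied by at least one element. An element $a$ is *computed* when $F(a)$ is evaluated exactly, at a cost of $N$ distances. We write $\mathcal B(a,r)$ for a closed ball.

### 1.1 Medoid algorithms and our contribution

Computing every element takes quadratic time. Newling and Fleuret (2017) showed that their algorithm `trimed` computes $O(N^{1/2})$ elements in expectation on independent samples, with a constant exponential in $d$. They assume that near the medoid the density is bounded above and below and the energy grows quadratically. This excludes, for instance, a distribution on a circle or on a finite set.

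We remove both assumptions and reduce the number of computed elements to a constant. The table gives run times in fixed dimension.

| Algorithm | Always exact | Data | Run time |
|---|---|---|---|
| Okamoto et al. (2008) | no | condition on the energies | $\tilde O(N^{5/3})$ |
| Newling and Fleuret (2017) | yes | density bounds, strong convexity | $O(N^{3/2})$ |
| Bagaria et al. (2018) | no | favourable energy gaps | $O(N\log N)$ distances |
| Har-Peled et al. (2020) | yes | uniform in a square | $O(N^{4/3}\log^2N)$ |
| `zoomed` | yes | any distribution | $O(N\log N)$ |
| `zoomed` | yes | any distribution with spread $2^{\mathrm{poly}(N)}$ | $O(N)$ |

The dependence on dimension is $2^{O(d)}$, so the expected run time is $N^{1+o(1)}$ for every distribution whenever $d=o(\log N)$. Our contribution is theoretical. The constants are very large and we report no experiments. Unlike `trimed`, our algorithm needs coordinates, so it does not apply to networks.

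## 2 Previous works

### 2.1 A related problem: approximate medians

Cohen et al. (2016) approximate the minimum of $F$ over all of $\mathbb R^d$ in nearly linear time. Bose et al. (2003) give data structures for approximating sums of distances, and Daescu and Teo (2022) obtain a $(1+\epsilon)$-approximate medoid in time $O(N\log N+N\epsilon^{-d})$. These results do not identify the medoid, as the gap between the two lowest energies can be arbitrarily small, or zero.

### 2.2 Medoid algorithms

`TOPRANK` (Okamoto et al., 2008) estimates energies from a random subset and then computes the promising elements. `Med-dit` (Bagaria et al., 2018) and correlated sequential halving (Baharav and Tse, 2019) sample adaptively. These methods apply in any dimension, but may return a wrong answer, and their cost depends on the gaps between energies. For uniformly distributed energies, the bound for `Med-dit` is $O(N^{3/2}\log^{1/2}N)$.

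`trimed` eliminates elements with the triangle inequality. Har-Peled et al. (2020) eliminate them with the convexity of $F$. Their planar algorithm takes expected time $\tilde O(Nk)$, where $k$ is the size of the largest subset in convex position. For points on a circle this bound is quadratic.

### 2.3 Techniques which we borrow

Our energy estimates adapt the fast multipole method of Greengard and Rokhlin (1987). Our near-ties are the points furnished by the variational principle of Ekeland (1974). That randomness isolates an optimum goes back to Mulmuley et al. (1987), and Beier and Vöcking (2006) used this to solve random instances exactly by computing at limited precision. Those arguments concern independent weights on a fixed set of solutions, whereas here the same random points define both the solutions and their costs. We also use the double sample of Vapnik and Chervonenkis (1971) and a partition into narrow cones, as in Stone (1977).

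## 3 Our new medoid algorithm: `zoomed`

We use a real RAM with exact arithmetic, comparisons and square roots. As is common for grid algorithms, we also allow the floor function, for results of $O(\log N)$ bits, and the exponent $\lfloor\log_bx\rfloor$.

If $N<2^{300d}$ we compute every element, which meets the bounds of Theorem 3.2 below. In describing and analysing the algorithm we therefore assume $N\ge2^{300d}$, and put

$$\eta=N^{-7},\qquad K=\lceil N^{1/10}\rceil .$$

The algorithm is recursive. A call receives candidates $A$, a set $P\supseteq A$ of nearby elements, and a quadratic polynomial $q$ which stands in for the distances to $\mathcal S\setminus P$. It chooses a centre $z$ and works with estimates $u$ satisfying

$$|u(a)-G(a)|\le\eta\|a-z\|\quad(a\in A),\qquad G=F-F_0, \tag{1}$$

where the constant $F_0$ depends on the call and is never needed. The candidates which survive these estimates fall into tiny groups, and the algorithm zooms in on each group.

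**Algorithm 1 (`zoomed`).** Run `zoom`$(\mathcal S,\mathcal S,0)$, compute every finalist, and return one of least energy. The procedure `zoom`$(A,P,q)$ is as follows.

1. Let $z$ be an element of $P$ nearest to the coordinate-wise median of $P$.
2. Determine $\tau=\min_{a\in A}\big(u(a)+\eta\|a-z\|\big)$ and $T=\{a\in A: u(a)\le\tau+4\eta\|a-z\|\}$.
3. If $T$ has elements located at $z$, make one of them a finalist and remove them all.
4. While some remaining $c\in T$ has $u(c)\le\tau+\eta\|c-z\|$:
   - Put $s=10\eta\|c-z\|$. Find the least integer $k\ge1$ such that no remaining element of $T$ has distance from $c$ in $(ks,(k+1)s]$.
   - Let $A'$ be the remaining elements of $T$ in $\mathcal B(c,ks)$, and remove them.
   - Put $P'=P\cap\mathcal B(c,\|c-z\|/N)$.
   - Let $q'$ be $q$ plus the second order Taylor polynomial at $c$ of $\sum_{y\in P\setminus P'}\|\cdot-y\|$.
   - Call `zoom`$(A',P',q')$.

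We call $c$ the *pivot* of the child call. The estimates are constructed in Lemma C.1, and step 2 is implemented in Lemma A.4.

**Theorem 3.1.** *On every input, `zoomed` returns a medoid.*

*Proof.* Suppose a medoid $a$ belongs to $A$. By (1), $\tau\ge\min_AG=G(a)$, and so $u(a)\le\tau+\eta\|a-z\|$. Hence either an element at the location of $a$ becomes a finalist, or $a$ is passed to a child. By Lemma A.2 the recursion has finite depth, so the former eventually happens. ∎

The *spread* $\Phi$ of $\mathcal S$ is the ratio of its largest to its smallest non-zero distance, or $1$ if all elements coincide. Our main result follows.

**Theorem 3.2.** *Let $\mathcal S$ consist of $N$ independent draws from any probability distribution on $\mathbb R^d$, which may depend on $N$.*

*(a) The expected number of elements computed by `zoomed` is $2^{O(d)}$.*

*(b) The expected run time is $2^{O(d)}N$ apart from the sorting of integers, and $2^{O(d)}N\log N$ with it.*

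*(c) If $\mathbb P(\Phi>2^{N^\beta})=O(N^{-2})$ for a constant $\beta$, then the whole expected run time is $2^{O(d)}N$.*

*The constants in (a) and (b) are absolute. Those in (c) depend only on the constants in its hypothesis.*

### 3.1 On the assumption in Theorem 3.2

The hypothesis of (c) holds for all rational data with polynomially many bits. It also holds for any fixed distribution such that, for some $s>0$, independent draws $X,X'$ satisfy

$$\mathbb E\big[\,|\log_2\|X-X'\||^s\,;\,X\ne X'\big]<\infty .$$

Indeed, Markov's inequality and a union bound then give $\log_2\Phi\le2N^{4/s}$ with probability $1-O(N^{-2})$. This covers every bounded density with a finite logarithmic moment. If shifts of unbounded integers are allowed at unit cost, any integers can be sorted in linear time (Kirkpatrick and Reisch, 1984), and (c) needs no hypothesis.

Linear time is optimal. Suppose an algorithm leaves more than $N/2+1$ elements unread. We can then move more than $N/2$ of them, excluding the returned element, to a common new location. This becomes the only location of least energy, so the answer is wrong.

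### 3.2 Sketch of proof of Theorem 3.2

For $\lambda\ge1$, let $Z_\lambda$ be the set of locations $a$ such that

$$F(a)\le F(b)+\lambda\|a-b\|\qquad\text{for all }b\in\mathcal S .$$

For integer $\lambda$, these are the locations which would hold a medoid if $\lambda$ more elements were placed on them. All probability in the proof is contained in the next result.

**Theorem 3.3 (Isolation).** *Let $\mathcal S$ be a uniformly random $N$-subset of arbitrary points $y_1,\dots,y_{2N}\in\mathbb R^d$. Then $\mathbb E|Z_\lambda|\le2^{O(d)}\lambda^3$ for every $\lambda\ge1$.*

To prove it, we take a nearly tied point and exchange a few sample points for unsampled points which favour it. Typically this changes probabilities by only a constant factor, and makes the point strictly better than most of its rivals. Two points cannot each be better than the other, so near-ties must be rare. Neighbours of the point serve for the exchange unless the rivals lie on many different scales, and that case is handled with cones.

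The rest is deterministic. Each finalist lies in $Z_1$, each depth of the recursion has at most $|Z_1|$ calls, and $|P|$ halves with each depth. A call takes linear time, except that some estimates lack up to $K$ terms. The number of these which must be completed is controlled by $Z_{O(K)}$. The full proof is in SM-A to SM-C.

## 4 Conclusion and future work

In fixed dimension, the exact medoid of a random sample requires a constant expected number of energy computations, whatever the distribution, and linear expected time unless the spread is enormous. We do not know whether the logarithm in Theorem 3.2(b) can be removed in our model. Nor do we know whether almost linear time is possible with polynomial dependence on $d$.

## SM-A Proof of Theorem 3.2

*Proof.* We may generate $\mathcal S$ by drawing $2N$ points and keeping a random half. Conditioning on the $2N$ points, Theorem 3.3 gives

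$$\mathbb E|Z_1|\le2^{O(d)},\qquad\mathbb E|Z_{121K}|\le2^{O(d)}K^3 .$$

Insert these bounds into Theorem A.1 below. Since $\sqrt N K^{9/2}\log N=O(N)$, we obtain (a) and (b). For (c), note that $|Z_1|\le N$. Sorting therefore never costs more than $O(N^2\log N)$, and the event $\Phi>2^{N^\beta}$ contributes $O(\log N)$ to its expected cost. ∎

**Theorem A.1 (Cost on a given input).** *On every input with $N\ge2^{300d}$, `zoomed` computes at most $|Z_1|$ elements. Apart from sorting, it takes time*

$$2^{O(d)}\Big(N|Z_1|+\sqrt N\,K^{3/2}\,|Z_{121K}|\log N\Big).$$

*Sorting takes time $O(|Z_1|N\log N)$, and time $O((1+\beta)|Z_1|N)$ if $\Phi\le2^{N^\beta}$.*

*Proof.* By Lemma A.3 there are at most $|Z_1|$ finalists, each costing $O(dN)$, and at most $|Z_1|$ calls at each depth. By Lemma A.2, a call at depth $t$ has $|P|\le2^{-t}N$.

Medians are found in linear time (Blum et al., 1973). By Lemmas C.1 and A.4, steps 1 to 3 cost $2^{O(d)}|P|$, apart from sorting and completions. In step 4 we have $k\le|P|$ by the pigeonhole principle, so $k$ can be found with an array of length $|P|$. Each pass through the loop thus costs $O(d^2|P|)$, which we charge to the child it creates. Summing the geometric series over $t$ gives $2^{O(d)}N|Z_1|$.

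The candidate sets at one depth are disjoint, and $Z_1\subseteq Z_{121K}$. By Lemma A.4, the number of completions at one depth is therefore at most

$$\min\big(N,\;K|Z_1||Z_{121K}|\big)\le\sqrt{NK}\,|Z_{121K}| .$$

Each costs $O(dK)$, and there are $O(\log N)$ depths.

Each call sorts at most $|P|$ integers in $[0,\log_2\Phi]$, using the cheaper of two methods. Merge sort costs $O(|P|\log N)$. If $\Phi\le2^{N^\beta}$, radix sort in base $\lceil\sqrt N\rceil$ costs $O((1+\beta)(|P|+\sqrt N))$. Summing over the calls completes the proof. ∎

When discussing a single call, we translate so that $z=0$. The letter $T$ denotes the set of step 2, before any removals.

**Lemma A.2 (Halving and the distant elements).** *In a call at depth $t$ we have $A\subseteq P$ and $|P|\le2^{-t}N$. Moreover, the function $\varepsilon=F-q-\sum_{y\in P}\|\cdot-y\|$ is $tN^{-8}$-Lipschitz on $A$.*

*Proof.* This holds at the root. Consider a child with pivot $c$, which is non-zero by step 3. Put $r=10N\eta\|c\|$ and $R=\|c\|/N$, so that $R\ge2r$. As $k\le N$, we have $A'\subseteq\mathcal B(c,r)$, and so $A'\subseteq P'$.

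Suppose $|P'|>|P|/2$. Each coordinate of the median is then within $R$ of that of $c$, so the median is within $\sqrt dR$ of $c$. By the choice of $z$ it is also within $\sqrt dR$ of $z$. Thus $NR=\|c\|\le2\sqrt dR$, which is false.

The third derivative of $x\mapsto\|x\|$ has operator norm at most $6/\|x\|^2$. For $y\in P\setminus P'$, the Taylor remainder of $\|\cdot-y\|$ therefore has gradient of norm at most $12r^2/R^2$ on $\mathcal B(c,r)$. The Lipschitz constant grows by at most $12Nr^2/R^2=1200N^{-9}\le N^{-8}$. ∎

**Lemma A.3 (Counting calls).** *There are at most $|Z_1|$ calls at each depth, and at most $|Z_1|$ finalists in all. In every call,*

$$G(b)+\|a-b\|\ge\tau-2\eta\|a\|\qquad(a\in A,\ b\in\mathcal S). \tag{2}$$

*Proof.* By (1) and the definition of $\tau$,

$$G(b)\ge\tau-2\eta\|b\|\qquad(b\in A). \tag{3}$$

We prove by induction on the depth that

$$F(b)+\|a-b\|\ge\min_AF+5\eta\operatorname{diam}P\qquad(a\in A,\ b\in\mathcal S\setminus A). \tag{4}$$

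This is vacuous at the root. Assume it for a call. Norms in $P$ are at most $\operatorname{diam}P$ because $z\in P$, so (3) and (4) give

$$G(b)+\|a-b\|\ge\tau+3\eta\|a\| \tag{5}$$

for $a\in A$ and $b\notin A$. Now let $a$ belong to a child's set $A'$. We claim that (5) holds for every $b\notin A'$. Two cases remain.

- If $b\in A\setminus T$, then $G(b)>\tau+3\eta\|b\|\ge\tau+3\eta\|a\|-\|a-b\|$.
- If $b\in T\setminus A'$, then $\|a-b\|\ge6\eta\|a\|$. This is clear for $b=0$. Otherwise one of $a,b$ was removed with some pivot $c'$ while the other remained. Hence $\|a-b\|>10\eta\|c'\|$ and $\|a\|\le(1+10N\eta)\|c'\|+\|a-b\|$, which give the stated bound. By (3),
$$G(b)+\|a-b\|\ge\tau-2\eta\|a\|+(1-2\eta)\|a-b\|\ge\tau+3\eta\|a\| .$$

Let $c$ be the pivot of $A'$. We have $\min_{A'}G\le G(c)\le\tau+2\eta\|c\|$ and $\|a\|\ge0.9\|c\|$. So (5) gives

$$G(b)+\|a-b\|\ge\min_{A'}G+0.7\eta\|c\| .$$

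Since $\operatorname{diam}P'\le2\|c\|/N$, this proves (4) for the child. Inequality (2) follows from (3) when $b\in A$, and from (5) otherwise.

By (4), a minimiser of $F$ on $A$ is located in $Z_1$. The separation shown in the second case means that calls at the same depth share no candidate location, so there are at most $|Z_1|$ of them.

A finalist has $G(z)=u(z)\le\tau$, so it is located in $Z_1$ by (2). Its location is passed to no child, and hence yields no second finalist. ∎

Lemma C.1 provides some estimates only on demand. For such a *deferred* element $a$ we first obtain a lower bound $l(a)\le u(a)$, and *completing* $u(a)$ costs $O(dK)$. There is then a radius $\sigma(a)>0$ with

$$u(a)-l(a)\le4K\sigma(a),\qquad\eta\|a\|\le8K\sigma(a),\qquad|P\cap\mathcal B(a,\sigma(a))|\le K. \tag{6}$$

**Lemma A.4 (Counting completions).** *Given the output of Lemma C.1, one can find $\tau$, $T$ and the values of $u$ on $T$ in time $O(d|P|)$, plus $O(dK)$ for each of at most $K|Z_{121K}|$ completions.*

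*Proof.* Put the deferred elements in a heap with keys $l(a)-4\eta\|a\|$. Let $\tau'$ be the least value of $u(a)+\eta\|a\|$ known so far, or $\infty$ if none is known. While the smallest key is at most $\tau'$, remove that element, complete it, and update $\tau'$. Each removal costs $O(\log N)=O(K)$.

Every element left in the heap has $u(a)-4\eta\|a\|>\tau'$. So at the end $\tau'=\tau$, and none of these elements belongs to $T$.

A completed element $a$ has key at most $\tau$. Otherwise an element attaining $\tau$, which is either not deferred or has a smaller key, would have been handled before $a$, and the loop would have stopped. By (1) and (6), it follows that $G(a)\le\tau+4K\sigma(a)+5\eta\|a\|$. With (2) and (6) this gives

$$F(a)-F(b)\le60K\sigma(a)+\|a-b\|\qquad(b\in\mathcal S).$$

Assign to $a$ a location $b$ minimising $F(b)+121K\|a-b\|$. The triangle inequality shows that $b\in Z_{121K}$. Also $121K\|a-b\|\le F(a)-F(b)$, whence $\|a-b\|\le\sigma(a)/2$.

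Among the elements assigned to a given $b$, let $a$ be farthest from $b$. All of them lie in $\mathcal B(a,\sigma(a))$, so by (6) there are at most $K$. ∎

## SM-B Proof of Theorem 3.3

Let $\omega\subset\{1,\dots,2N\}$ be the random set of indices, so that $F=\sum_{r\in\omega}\|\cdot-y_r\|$. Partition the unit ball into $\kappa=2^{O(d)}$ sets of diameter at most $1/80$. Their intersections with the unit sphere divide $\mathbb R^d\setminus\{0\}$ into at most $\kappa$ *cones*. Fix $\lambda_0=C_0d$, where $C_0$ is a sufficiently large absolute integer.

For $i,k\in\omega$ and an integer $\lambda$, say that $k$ *$\lambda$-beats* $i$ if

$$F(y_k)+\lambda\|y_i-y_k\|<F(y_i),\qquad\text{or}\qquad y_k=y_i\ \text{ and }\ k<i .$$

Let $U_\lambda=U_\lambda(\omega)$ be the set of $i\in\omega$ which are $\lambda$-beaten by at most $\lambda$ indices. These sets increase with $\lambda$, and $|Z_\lambda|\le|U_\lambda|$. At most $\lambda+1$ members of $U_\lambda$ share a location.

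Call an ordered pair $(i,k)$ *$m$-close* if $y_i=y_k$, or if $\mathcal B(y_i,\|y_i-y_k\|/4)$ contains at most $m$ of the $2N$ points. This does not depend on $\omega$, and remains true when $m$ increases. Define

$$\psi(\lambda)=\mathbb E|U_\lambda|,\qquad\phi(\lambda)=\mathbb E\,\big|\{(i,k)\in U_\lambda\times U_\lambda:(i,k)\text{ is }\lambda^3\text{-close}\}\big| .$$

*Proof of Theorem 3.3.* Let $\psi^*$ and $\phi^*$ be the suprema of $\psi(\lambda)/\lambda^3$ and $\phi(\lambda)/\lambda^6$ over integers $\lambda\ge\lambda_0$. Both are finite, as $\psi\le N$ and $\phi\le N^2$. When $\lambda^3>N/100$, the two ratios are at most $10^2$ and $10^4$. Otherwise, Lemmas B.1 and B.2 give

$$\frac{\psi(\lambda)}{\lambda^3}\le O\big(1+\sqrt{\phi^*}\big)+3^3\lambda^6e^{-2\lambda}\psi^*,\qquad\frac{\phi(\lambda)}{\lambda^6}\le O(\kappa^2\psi^*)+3^6\lambda^{12}e^{-2\lambda}\phi^* .$$

For large $C_0$, the last coefficient in each inequality is at most $1/2$. Hence $\psi^*=O(1+\sqrt{\phi^*})$ and $\phi^*=O(1+\kappa^2\psi^*)$, so that $\psi^*=O(\kappa^2)$. For any real $\lambda\ge1$ we conclude that

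$$\mathbb E|Z_\lambda|\le\psi(\lambda_0\lceil\lambda\rceil)=O(\kappa^2d^3\lambda^3).\qquad∎$$

In the three lemmas below, $\lambda\ge\lambda_0$ is an integer and $m=\lambda^3\le N/100$. A non-empty set of indices $R$ *favours $i$ over $k$* if $y_i\ne y_k$ and

$$\|y_r-y_k\|-\|y_r-y_i\|\ge\tfrac12\|y_i-y_k\|\qquad\text{for all }r\in R .$$

This forces $k\notin R$. By the triangle inequality, the displayed condition holds whenever

$$\|y_r-y_i\|\le\tfrac14\|y_i-y_k\|\qquad\text{for all }r\in R. \tag{7}$$

Say that $i\in\omega$ *wins with $R$* if $F(y_i)<F(y_k)$ for all but at most $\lambda$ of the indices $k\in\omega$ over which $R$ favours $i$.

Suppose that each $i$ in a set $W$ wins with some $R_i$. Call $(i,k)\in W\times W$ *opposed* if $R_i$ favours $i$ over $k$ and $R_k$ favours $k$ over $i$. One of the two strict inequalities between their energies must fail, and each index is allowed $\lambda$ failures. Therefore

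$$\text{at most }2\lambda|W|\text{ ordered pairs in }W\text{ are opposed.} \tag{8}$$

**Lemma B.1 (From pairs to points).** $\ \psi(\lambda)\le O\big(\lambda+\sqrt{\phi(11\lambda)}\big)+e^{-2\lambda}\psi(3m)$.

*Proof.* Let $R_i$ consist of $m$ indices other than $i$ whose points are nearest to $y_i$. If $(i,k)$ is not $m$-close, then $R_i$ favours $i$ over $k$ by (7).

Let $W$ be the set of $i\in U_{11\lambda}$ which win with $R_i$, and let $H$ count the $m$-close ordered pairs in $U_{11\lambda}$. Every pair in $W$ is opposed, or is $m$-close in one of its two orders. So (8) gives $|W|^2\le2\lambda|W|+2H$, and thus $|W|\le2\lambda+\sqrt{2H}$. By Jensen's inequality,

$$\mathbb E|W|\le2\lambda+\sqrt{2\phi(11\lambda)} .$$

Now apply Lemma B.3 with $I=\{i\}$ and $R=R_i$, and sum over $i$. ∎

**Lemma B.2 (From points to pairs).** $\ \phi(\lambda)\le O(\kappa^2m)\,\psi(11\lambda)+e^{-2\lambda}\phi(3m)$.

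*Proof.* Pairs with $y_i=y_k$ contribute at most $(\lambda+1)\psi(\lambda)$. For the others, fix $k$, translate so that $y_k=0$, and fix a cone. List the indices $i$ such that $y_i$ is in the cone and $(i,k)$ is $m$-close as $i_1,\dots,i_n$, by non-decreasing norm. Write $a_s=y_{i_s}$.

Whenever $s+\kappa m\le n$, we have

$$\|a_{s+\kappa m}\|>20\|a_s\|. \tag{9}$$

If not, partition $\mathcal B(0,20\|a_s\|)$ into $\kappa$ sets of diameter at most $\|a_s\|/4$. One of them contains $m+1$ of the points $a_s,\dots,a_{s+\kappa m}$, contradicting $m$-closeness.

For $s\le n-m$, put $R_s=\{i_{s+1},\dots,i_{s+m}\}$. Suppose that $s+(\kappa+1)m\le t\le n-m$. By (9), $a_s$ and the points of $R_s$ have norm at most $\|a_t\|/20$. So $R_s$ favours $i_s$ over $i_t$, by (7).

Conversely, a point $y$ of $R_t$ lies in the cone of $a_t$ and has $\|y\|\ge\|a_t\|$. Hence

$$\|y-a_t\|\le\|y\|-\|a_t\|+\tfrac1{80}\|a_t\|,\qquad\|y-a_s\|\ge\|y\|-\tfrac1{20}\|a_t\| .$$

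The difference is at least $0.9\|a_t\|\ge\frac12\|a_s-a_t\|$, so $R_t$ favours $i_t$ over $i_s$.

Let $W$ be the set of those $i_s$, with $s\le n-m$, which win with $R_s$. We have shown that two members are opposed if their positions differ by at least $(\kappa+1)m$. By (8), for every $\omega$,

$$|W|\le2(\kappa+1)m+2\lambda=O(\kappa m).$$

Apply Lemma B.3 with $I=\{i_s,k\}$ and $R=R_s$ for $s\le n-m$. Bound each of the at most $m$ other terms by $\mathbb P(k\in U_\lambda)$. This gives

$$\sum_s\mathbb P(i_s,k\in U_\lambda)\le O(\kappa m)\,\mathbb P(k\in U_{11\lambda})+e^{-2\lambda}\sum_s\mathbb P(i_s,k\in U_{3m}).$$

Summing over the cones and over $k$ proves the lemma. ∎

**Lemma B.3 (Exchange).** *Let $I$ be a set of one or two indices, let $i\in I$, and let $R$ be a set of $m$ indices disjoint from $I$. For an absolute constant $C$,*

$$\mathbb P(I\subseteq U_\lambda)\le C\,\mathbb P(I\subseteq U_{11\lambda}\text{ and }i\text{ wins with }R)+e^{-2\lambda}\,\mathbb P(I\subseteq U_{3m}).$$

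*Proof.* We use the following inequality of Hoeffding (1963). The sum of $n$ draws without replacement from numbers in an interval of length $w$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nw^2))$.

All three events imply $I\subseteq\omega$, so we condition on this throughout. Call $s=|\omega\cap R|$ the *level* of $\omega$, let $h(s)$ be its probability, and put $j=5\lambda$.

*Comparing levels.* Suppose $\omega'$ differs from $\omega$ by $t$ exchanges. Then their functions $F$ differ by a $2t$-Lipschitz function, and $\omega'$ has $t$ new indices. Thus

$$U_\lambda(\omega)\cap\omega'\subseteq U_{\lambda+2t}(\omega'). \tag{10}$$

Let $\omega$ be uniform on level $s$, with $s+t\le m$. Delete a uniform $t$-subset $D$ of $\omega\setminus(R\cup I)$ and insert a uniform $t$-subset $D'$ of $R\setminus\omega$. By symmetry, the result $\omega'$ is uniform on level $s+t$. Any two levels are therefore coupled by at most $m$ exchanges. Applying (10) and averaging over the second level gives, for every $s$,

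$$\mathbb P(I\subseteq U_\lambda\mid s)\le\mathbb P(I\subseteq U_{3m}). \tag{11}$$

*Making $i$ win.* We next show that, for $s\le m-j$,

$$\mathbb P(I\subseteq U_\lambda\mid s)\le2\,\mathbb P(I\subseteq U_{11\lambda}\text{ and }i\text{ wins with }R\mid s+j). \tag{12}$$

Fix $\omega$ with $I\subseteq U_\lambda(\omega)$, and perform the exchange with $t=j$. By (10), $I\subseteq U_{11\lambda}(\omega')$. It suffices to show that $i$ wins in $\omega'$ with probability at least $1/2$.

Translate so that $y_i=0$. For $b\ne0$ and a set of indices $J$, put

$$g_b(y)=\frac{\|y-b\|-\|y\|}{\|b\|}\in[-1,1],\qquad g_b(J)=\sum_{r\in J}g_b(y_r).$$

Then $F(b)-F(0)=\|b\|\,g_b(\omega)$. Call a non-zero $b\in\{y_1,\dots,y_{2N}\}$ a *threat* if $g_b(\omega)\le j$. In each cone containing a threat, choose a threat $b^*$ of greatest norm.

By convexity, $g_{rv}(y)$ is non-decreasing in $r>0$ for each unit vector $v$. Also $|g_{rv}(y)-g_{rv'}(y)|\le\|v-v'\|$ for unit vectors $v,v'$. So every threat $b$ in the cone satisfies $g_b\le g_{b^*}+1/80$ pointwise.

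The mean of $g_{b^*}$ over $\omega\setminus(R\cup I)$ is at most $(j+m+2)/(N-m-2)\le1/20$. By Hoeffding's inequality, $g_{b^*}(D)>3j/20$ has probability at most $e^{-j/200}$. For large $C_0$ we have $\kappa e^{-j/200}\le1/2$. Thus, with probability at least $1/2$, every threat $b$ has $g_b(D)\le j/4$.

Assume this event. Suppose $R$ favours $i$ over $k\in\omega'$, and put $b=y_k$. Then $k\in\omega$, because $k\notin R$, and

$$g_b(\omega')\ge g_b(\omega)+j/2-g_b(D).$$

If $b$ is not a threat, this is positive, as $g_b(D)\le j$. If $b$ is a threat and $k$ does not $\lambda$-beat $i$ in $\omega$, it is at least $-\lambda+j/4>0$. At most $\lambda$ indices are left, so $i$ wins. This proves (12).

*Summing over levels.* The level is hypergeometric with mean at most $m/2$, so $\mathbb P(s>m/2+\lambda^2)\le e^{-2\lambda}$. For $s+2\le m/2+2\lambda^2$,

$$\frac{h(s)}{h(s+1)}=\frac{s+1}{m-s}\cdot\frac{N-m+s+1}{N-|I|-s}\le\left(\frac{1+4/\lambda}{1-4/\lambda}\right)^2 .$$

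Multiplying $j=5\lambda$ such ratios gives $h(s)=O(h(s+j))$ for all $s\le m/2+\lambda^2$. Use (12) on these levels and (11) on the others. ∎

## SM-C Computing the estimates

**Lemma C.1 (Estimates in a call).** *In every call there are estimates $u$ satisfying (1) with the following property. In time $2^{O(d)}|P|$, plus one sort of at most $|P|$ integers in $[0,\log_2\Phi]$, we obtain for each $a\in A$ either $u(a)$ or a lower bound $l(a)$ on it. In the second case (6) holds for some $\sigma(a)>0$, and $u(a)$ can be completed in time $O(dK)$.*

*Proof.* Take $z=0$, and let $\varepsilon$ and $t\le\log_2N$ be as in Lemma A.2. Let $a_0\in A$ have least norm, and put $F_0=\varepsilon(a_0)+\sum_{y\in P}\|y\|$. Then

$$G(a)=q(a)+\sum_{y\in P}\big(\|a-y\|-\|y\|\big)+\big(\varepsilon(a)-\varepsilon(a_0)\big).$$

The last term has absolute value at most $2tN^{-8}\|a\|$, and we drop it. For $a=0$ we set $u(a)=q(0)$, which is exact.

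Put $M=N^9$, and let $r_0$ be the least non-zero norm in $P$. Sort the non-zero elements into shells

$$P_k=\{y\in P:\lfloor\log_M(\|y\|/r_0)\rfloor=k\}.$$

As $z\in P$, we have $0\le k\le\log_2\Phi$. For $a\in A\cap P_k$, we split the sum into three parts.

- *Inner elements*, at the origin or in shells below $k-1$. Replace the summand by $\|a\|$. The error is at most $2\|y\|\le2\|a\|/M$.
- *Outer elements*, in shells above $k+1$. Replace the summand by $-\langle a,y\rangle/\|y\|$. The error is at most $\|a\|^2/(2\|y\|)\le\|a\|/M$.
- *The window* $Y=P_{k-1}\cup P_k\cup P_{k+1}$. Divide by its largest norm, which is at most $M^2\|a\|$, apply Lemma C.2, and scale back. The error is at most $N^{-26}M^2\|a\|=N^{-8}\|a\|$.

The first two parts come from running totals of counts and of unit vectors over the non-empty shells. Each element lies in at most three windows, so the time is $2^{O(d)}|P|$. Collecting the known terms, we obtain a number $v'(a)$ such that

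$$\Big|v'(a)+\sum_{y\in L(a)}\|a-y\|-G(a)\Big|\le(2t+3)N^{-8}\|a\|\le\tfrac12\eta\|a\| .$$

If $L(a)$ is empty, set $u(a)=v'(a)$. Otherwise put

$$\sigma(a)=\min\big(\rho(a),\|a\|/2\big),\qquad l(a)=v'(a)+\max\Big(0,\sum_{y\in L(a)}\big(\|y\|-\|a\|\big)\Big).$$

The quantity $v'(a)+\sum_{y\in L(a)}\|a-y\|-l(a)$ is non-negative and at most $\min(2K\rho(a),2K\|a\|)\le4K\sigma(a)$. If $4K\sigma(a)\le\eta\|a\|/2$, set $u(a)=l(a)$. If not, defer $a$ and define $u(a)=v'(a)+\sum_{y\in L(a)}\|a-y\|$.

In all cases (1) holds, and deferred elements satisfy the first two parts of (6). Every element of $P\cap\mathcal B(a,\sigma(a))$ lies in the window, and hence in $L(a)$. This gives the third part. ∎

**Lemma C.2 (Summation with short remainders).** *Let $Y$ consist of $n\le N$ points in the unit ball. In time $2^{O(d)}n$ one can find, for each $a\in Y$, numbers $v(a)$ and $\rho(a)>0$ and a pointer to a set $L(a)\subseteq Y$ of at most $K$ elements, such that*

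$$\Big|v(a)-\sum_{y\in Y\setminus L(a)}\|a-y\|\Big|\le N^{-26}.$$

*Either $L(a)$ is empty, or $Y\cap\mathcal B(a,\rho(a))\subseteq L(a)\subseteq\mathcal B(a,2\rho(a))$. The size of $L(a)$ and the sum of its norms are also returned, and $L(a)$ can be listed in time $O(K)$.*

*Proof.* Put $B=\lfloor N^{1/(100d)}\rfloor\ge8$, $V=B^{2d}$ and $p=6000d$. Then $V^4\le K$. Also $B\ge N^{1/(200d)}$, so $B^{-p}\le N^{-30}$.

*Cells.* Starting from $[-2,2)^d$, repeatedly divide each cube into $B^d$ equal half-open cubes, down to level $p$. Cells at level $\ell$ have diameter $h_\ell=4\sqrt dB^{-\ell}$. We keep only non-empty cells, found by bucketing with one array of length $B^d\le N$ which is reused throughout the algorithm.

For each cell, store its points, the sum of their norms, and their moments of degree at most $p$ about its centre. There are at most $2^{p+d}$ moments, so this takes time $2^{O(d)}n$.

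Two cells of level $\ell$ are *near* if their centres are within $Bh_\ell$. The parents of near cells are near, as their centres are within $Bh_\ell+h_{\ell-1}=2h_{\ell-1}$. The unit ball has volume at most $(5/\sqrt d)^d$, so at most $(5(B+1))^d\le V$ cells are near a given cell.

Let $L(Q)$ be the set of points in cells near $Q$. For $a\in Q$ at level $\ell$,

$$Y\cap\mathcal B(a,(B-1)h_\ell)\subseteq L(Q)\subseteq\mathcal B(a,(B+1)h_\ell). \tag{13}$$

Call $Q$ *crowded* if $|L(Q)|>K$. On each level a point lies in at most $V$ of the sets $L(Q)$, so at most $nV/K$ cells are crowded.

*Expansions.* Let $Q',Q''$ be cells of level $\ell$ which are not near, with centres $c',c''$. For $a\in Q'$ and $y\in Q''$, write

$$a-y=w+\xi,\qquad w=c'-c'',\qquad\xi=(a-c')-(y-c'').$$

Then $\|\xi\|\le h_\ell$ and $r=\|\xi\|/\|w\|<1/B$. For a suitable angle $\theta$,

$$\|w+\xi\|=\|w\|\,(1-re^{\mathrm i\theta})^{1/2}(1-re^{-\mathrm i\theta})^{1/2}.$$

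The coefficients of the power series of $(1-x)^{1/2}$ have absolute sum $2$. The Taylor polynomial of degree $p$ in $\xi$ therefore has error at most

$$4\|w\|r^{p+1}\le4h_\ell B^{-p}\le N^{-27}.$$

We obtain this polynomial by truncating the binomial series of $(\|w\|^2+2\langle w,\xi\rangle+\|\xi\|^2)^{1/2}$. In the $2d$ coordinates of $a-c'$ and $y-c''$ it has at most $2^{p+2d}$ monomials. Using the moments of $Q''$, we can thus form it and sum it over $y\in Q''$ in time $2^{O(d)}$.

*Descent.* Proceed from the root, which is near only to itself. For each crowded cell $Q$ of level less than $p$, examine every pair $(Q',Q'')$ in which $Q'$ is a child of $Q$ and $Q''$ is a child of a cell near $Q$. If the two are near, add $Q''$ to a list kept at $Q'$. If not, add their summed Taylor polynomial to a polynomial kept at $Q'$.

Since near cells have near parents, the list at $Q'$ represents $L(Q')$, and gives its size and sum of norms. The polynomial at $Q'$ accounts for exactly the points of $L(Q)\setminus L(Q')$. There are at most $V^3$ pairs for each crowded cell, and so at most $nV^4/K\le n$ on each level.

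*Output.* For $a\in Y$, follow the cells containing $a$ down to the first cell $Q$ which is not crowded or has level $p$. Let $\ell$ be its level, and put $\rho(a)=(B-1)h_\ell$. Let $v(a)$ be the sum of the polynomials along this path, evaluated at $a$. It accounts once for each point of $Y\setminus L(Q)$.

If $Q$ is not crowded, put $L(a)=L(Q)$, and (13) gives the required inclusions. If $Q$ is crowded, put $L(a)=\emptyset$. Each distance omitted in this case is at most $(B+1)h_p\le N^{-27}$. Every point of $Y\setminus L(a)$ thus contributes an error of at most $N^{-27}$, and the lemma follows. ∎
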